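# Large Portfolios under Short-Sale Constraints: Short Proofs of Optimality and Estimation Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Tong, Yuan, Zhou, and Zhou (2026) that, in a large factor economy, the best long-only portfolio attains the unconstrained Sharpe ratio in the limit. The proof applies the investor's first-order condition to the factor with the largest alpha, and constructs no replicating portfolio. It allows correlated residuals and gives an explicit bound on the efficiency loss in a finite market. The same first-order condition yields short proofs of their two estimation theorems. It also improves the dependence on the short-sale limit $\zeta$ from $(1+2\zeta)^4$ to $(1+2\zeta)^2$.

*JEL classification:* G11, G12

*Keywords:* Short-sale constraints, factor model, Sharpe ratio, estimation risk

## 1 Introduction

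The optimal portfolio of Markowitz (1952) usually sells many assets short, which many investors cannot do. A ban on short sales narrows their choices, but it also protects them from estimation error. Jagannathan and Ma (2003) document this protection for the minimum variance portfolio, and Fan, Zhang, and Yu (2012) quantify it in high dimensions.

Tong, Yuan, Zhou, and Zhou (2026, henceforth TYZZ) show that the protection can be asymptotically free. Their main result, Theorem 1, concerns an exact factor pricing model in the tradition of Ross (1976). If the loadings are sufficiently dispersed, the long-only Sharpe ratio converges to the unconstrained one as the number of assets $N$ grows. Their Theorems 2 and 3 add that constrained portfolios can be estimated from $T$ observations when $(\log N)/T$ is small.

In this paper, we derive all three results from one familiar fact: no admissible position has a positive alpha relative to the optimal portfolio. Our theorems are numbered as in TYZZ.

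First, we prove the main theorem in full. If the long-only portfolio falls short of the best Sharpe ratio available from the factors, some factor has a positive alpha. The first-order condition then forces a sizable holding in every asset that loads mainly on the factor with the largest alpha. When there are many such assets, these holdings create more residual risk than the shortfall permits.

Second, we prove the estimation bounds under no short sales. We compare the true and sample alphas at the estimated portfolio itself. A single scalar then carries all the sampling error, and the three cases of the original proof are not needed.

Third, the same calculation covers limited short sales, with a smaller error bound than that of TYZZ.

The estimation statements of TYZZ need three clarifications, given in Section 3.2. In particular, the constant in their fast rate for the Sharpe ratio must depend on a lower bound for the long-only Sharpe ratio. We make this dependence explicit and show by example that it cannot be dropped.

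Our paper uses several known ideas. The sign condition on alphas is the basis of spanning tests under short-sale constraints (de Roon, Nijman, and Werker 2001). Clarke, de Silva, and Thorley (2011), Gunther, Kercheval, and Sowunmi (2026), and Kercheval and Sowunmi (2026) write first-order conditions in factor form to determine which assets enter the long-only minimum variance portfolio. We use that form to bound a loss in Sharpe ratio. On the statistical side, the closest work is that of Meinshausen (2013) and Slawski and Hein (2013) on nonnegative least squares.

Section 2 sets out the first-order condition. Sections 3 and 4 state the results under no and limited short sales. Section 5 compares the proofs with earlier ones, and Section 6 concludes. The appendix contains complete proofs.

## 2 The Constrained Portfolio Problem

The excess returns $r\in\mathbb R^N$ have mean $\mu$ and positive definite covariance matrix $\Sigma$. For a portfolio $w$ and risk aversion $\gamma>0$, write

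$$
\sigma(w)=(w^\top\Sigma w)^{1/2},\qquad
\theta(w)=\frac{\mu^\top w}{\sigma(w)},\qquad
U(w)=\mu^\top w-\frac\gamma2\sigma^2(w),
$$

with $\theta(0)=0$. Let $w_*$ maximize $U$ over $\mathbb R^N$, and let $w_*^+$ maximize it over $w\ge0$. Their Sharpe ratios are $\theta_*$ and $\theta_*^+$.

All our constraint sets are closed convex cones. Hence optimal weights and their utilities are proportional to $1/\gamma$, and Sharpe ratios do not depend on $\gamma$. We take $\gamma=1$ in all proofs.

**Proposition 1.** *Let $\gamma=1$, let $w$ maximize $U$ over a closed convex cone $\Omega$, and put $\alpha=\mu-\Sigma w$. Then*

$$
\alpha^\top x\le0\quad\text{for all }x\in\Omega,\qquad \alpha^\top w=0. \tag{1}
$$

*Consequently $w$ maximizes $\theta$ over $\Omega$, and*

$$
\mu^\top w=\sigma^2(w)=\theta^2(w). \tag{2}
$$

This standard result is proved in Appendix A.1. The entries of $\alpha$ are the alphas of the assets relative to $w$.

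## 3 No Short-Sales

We begin with known parameters and then turn to estimation.

### 3.1 Asymptotic Optimality

Suppose that $r=Bf+u$. The $K$ factors $f$ have mean $\lambda_f$ and positive definite covariance matrix $\Sigma_f$. The residuals $u$ have mean zero, are uncorrelated with $f$, and have covariance matrix $D$. We assume

$$
\mu=B\lambda_f,\qquad \Sigma=B\Sigma_fB^\top+D,\qquad 0\prec D\preceq\sigma_0^2I, \tag{3}
$$

where $K$, $\lambda_f$, $\Sigma_f$ and $\sigma_0$ do not vary with $N$. TYZZ work with $D=\sigma_0^2I$.

An investor who could trade the factors freely would hold $v=\Sigma_f^{-1}\lambda_f$ and earn the Sharpe ratio $\theta_f=(\lambda_f^\top v)^{1/2}$. Choose $s_k\in\{\pm1\}$ with $s_kv_k\ge0$.[^1] For $\varepsilon>0$, TYZZ define from the loadings $B=(b_{ik})$ the sets

$$
A_k=\Big\{i:\ s_kb_{ik}>\sum_{l\ne k}|b_{il}|+\varepsilon,\quad s_lb_{il}\le0\ \text{ for all }l\ne k\Big\}.
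$$

**Theorem 1.** *Assume (3), and suppose that $m=\min_{k}|A_k|\ge1$. Then*

$$
\theta_f^2-\frac{\sigma_0^2\|v\|_1^2}{\varepsilon^2m}\ \le\ (\theta_*^+)^2\ \le\ \theta_*^2\ \le\ \theta_f^2. \tag{4}
$$

*In particular, if $m\to\infty$ as $N\to\infty$ for some fixed $\varepsilon>0$, then $\theta_*-\theta_*^+\to0$.*

The proof is in Appendix A.2.

The last sentence of the theorem is the main result of TYZZ. The constant in (4) cannot be reduced in general. To see this, take $K=1$, $\Sigma_f=1$, $\lambda_f>0$ and $D=\sigma_0^2I$. Give $m$ assets the loading $b>\varepsilon$ and the rest the loading $-b$. The long-only investor holds only the first group, and

$$
\theta_f^2-(\theta_*^+)^2=\frac{\sigma_0^2\lambda_f^2}{\sigma_0^2+mb^2}.
$$

The ratio of this loss to the bound tends to one as $m\to\infty$ and $b\downarrow\varepsilon$.

[^1]: If $v_k=0$, either sign may be chosen. Such a factor must remain in the definition of the sets $A_k$, as it does in the proof of TYZZ. For example, let $\Sigma_f=I$ and $\lambda_f=(1,0)^\top$, with loadings alternating between $(1,1)$ and $(1,2)$. Then $\theta_*^+\le1/\sqrt2$, whereas $\theta_*\to1$.

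### 3.2 Estimation Accuracy

We now drop the factor structure. Let $r_1,\dots,r_T$ be independent $N(\mu,\Sigma)$ vectors, with $N,T\ge2$. Let $\hat\mu$ be the sample mean and $\hat\Sigma$ the sample covariance matrix with divisor $T-1$. Put

$$
\hat U(w)=\hat\mu^\top w-\frac\gamma2w^\top\hat\Sigma w,\qquad \tau=\sqrt{\frac{\log N}{T}}.
$$

Following TYZZ, we assume that for constants $0<c_0<C_0<\infty$,

(i) $\theta_*\le C_0$;

(ii) $\max_i\Sigma_{ii}\le C_0$;

(iii) the global minimum variance satisfies $(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1}\ge c_0$;

(iv) $\lambda_{\min}(\Sigma)\ge c_0$.

Let $\mathcal O$ be the collection of nonempty sets $A$ of assets with $\Sigma_A^{-1}\mu_A\ge0$, where the subscript denotes restriction to $A$. An investor who knows the parameters and trades only in $A$ obtains

$$
\theta_*^A=(\mu_A^\top\Sigma_A^{-1}\mu_A)^{1/2},\qquad U_*^A=(\theta_*^A)^2/(2\gamma).
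$$

**Theorem 2.** *Under (i)–(iv), there is a constant $c_1$, depending only on $c_0$ and $C_0$, with the following property. If $c_1\tau\le1$, then with probability at least $1-4/N$, $\hat U$ attains its maximum over $w\ge0$, and every maximizer $\hat w^+$ satisfies*

$$
U(\hat w^+)\ge U_*^A-\frac{c_1}{\gamma}\min\{|A|\tau^2,\ \tau\}, \tag{5}
$$

$$
\theta(\hat w^+)\ge\theta_*^A-c_1\min\{|A|\tau^2/\theta_*^+,\ \tau\}, \tag{6}
$$

*simultaneously for all $A\in\mathcal O$. If $\theta_*^+=0$, the minimum in (6) is read as $\tau$.*

The proof is in Appendix A.4.

Letting $N\to\infty$ and $\tau\to0$ gives Theorem 2 of TYZZ, with three clarifications.

First, their formula for (iii) has $\Sigma$ in place of $\Sigma^{-1}$. Their wording and their proof both refer to the global minimum variance, and we follow these. The printed formula, together with (iv), would force $N\le c_0^{-2}$.

Second, the probability tends to one only in the large-market limit.[^2] For bounded $N$ the bounds hold in the $O_p$ sense. Indeed, our proofs are unchanged if $N$ is replaced by any larger number in both $\tau$ and $1-4/N$.

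Third, TYZZ state (6) without the factor $1/\theta_*^+$ and do not specify what their constant depends on. The factor can be absorbed into the constant whenever $\theta_*^+$ is bounded away from zero. This is automatic if the market grows by adding assets and some asset has a positive risk premium. Without such a lower bound, their form of the inequality is false, as Appendix A.5 shows.

[^2]: Take $N=2$, $\Sigma=I$ and $\mu=\mathbf 1$. The constraint is slack with probability tending to one, and $T$ times the utility loss converges in distribution to an unbounded Gaussian quadratic form.

## 4 Limited Short-Sales

Suppose that short positions may total a fraction $\zeta\ge0$ of the net investment, so that $\zeta=0.3$ describes a 130/30 fund. The admissible portfolios form the closed convex cone

$$
\Omega(\zeta)=\{w:\ \|w\|_1\le(1+2\zeta)\mathbf 1^\top w\}.
$$

The cone $\Omega(0)$ consists of the long-only portfolios.

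**Theorem 3.** *Assume (i)–(iv), and suppose that $c_1(1+2\zeta)^2\tau\le1$, with $c_1$ as in Theorem 2. With probability at least $1-4/N$, $\hat U$ attains its maximum over $\Omega(\zeta)$, and every maximizer $\hat w$ satisfies*

$$
U(\hat w)\ge\max_{w\in\Omega(\zeta)}U(w)-\frac{c_1(1+2\zeta)^2}{\gamma}\tau,
$$

$$
\theta(\hat w)\ge\max_{w\in\Omega(\zeta)}\theta(w)-c_1(1+2\zeta)^2\tau.
$$

The proof is in Appendix A.3.

The corresponding bounds of TYZZ have $(1+2\zeta)^4$. No lower bound on $\theta_*^+$ is needed here.

Their two economic conclusions follow because $\Omega(\zeta)$ contains every long-only portfolio. Fix $\zeta$, and let $N\to\infty$ and $\tau\to0$. Then the Sharpe ratio of $\hat w$ is asymptotically at least that of the $1/N$ rule. It is higher whenever that rule stays bounded away from the constrained optimum. If the assumptions of Theorem 1 also hold with $m\to\infty$, then $\theta_*-\theta(\hat w)\to0$ in probability.

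## 5 A Comparison

### 5.1 Optimality

The only earlier proof of Theorem 1 that we know is that of TYZZ, which proceeds by replication. They form $K$ equally weighted portfolios and show that the matrix of average loadings is a diagonally dominant M-matrix. They invoke the nonnegativity of its inverse to obtain admissible weights, and use Gershgorin's theorem in controlling the size of those weights. They then compute the moments of the resulting portfolio.

Our proof works directly with the optimal portfolio. It needs no auxiliary portfolios, no inverse of a loading matrix, and no estimate of that matrix's eigenvalues. The assumption on the loadings enters in one line, inequality (8), one asset at a time.

That line uses the elementary device of examining a largest coordinate, which is familiar from the theory of diagonally dominant matrices (Berman and Plemmons 1994). The other ingredient, (7), is the usual least-squares view of mean-variance efficiency (Hansen and Jagannathan 1991; Britten-Jones 1999). Both are verified directly.

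### 5.2 Estimation

Like TYZZ, we start from the sample first-order condition and use (iii) to bound gross exposure by volatility. Bounding estimation error through gross exposure is the idea of Fan, Zhang, and Yu (2012). Assumption (iii) plays the role of the positive eigenvalue condition of Meinshausen (2013) and the self-regularizing property of Slawski and Hein (2013).

Two changes shorten the argument. First, the basic inequality of TYZZ has an error term quadratic in $\|w-\hat w\|_1$, which requires separate treatment of small and large sets $A$. We absorb the covariance error into the alphas at $\hat w$, much as Rosenbaum and Tsybakov (2010) absorb error in a design matrix. The error term in our inequality (13) is then linear.

Second, TYZZ, Meinshausen, and Slawski and Hein all split into cases according to the size or location of the estimation error. We use the single inequality (14), which holds in every case. It rests on the linearity of the $\ell_1$ norm on nonnegative vectors, a fact also exploited in nonnegative sparse recovery (Bruckstein, Elad, and Zibulevsky 2008).

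## 6 Conclusion

The asymptotic efficiency of long-only investing, discovered by TYZZ, follows from the first-order condition and one variance identity. The loss in squared Sharpe ratio is at most $\sigma_0^2\|v\|_1^2/(\varepsilon^2m)$, even with correlated residuals. Applied in the sample, the same condition gives the estimation bounds under both no and limited short sales.

## A Proofs

Throughout, $\gamma=1$, and inequalities between vectors hold entry by entry.

### A.1 Proof of Proposition 1

For $x\in\Omega$, the portfolio $w+tx$ is admissible for $t\ge0$, and $(1+t)w$ is admissible for $t\ge-1$. Differentiating $U$ along these paths at $t=0$ gives (1). This step does not use invertibility of $\Sigma$, so it applies to $\hat U$ as well.

The equality in (1) says that $\mu^\top w=\sigma^2(w)$. Hence $\theta(w)=\sigma(w)$, which gives (2). The inequality in (1) gives $\mu^\top x\le x^\top\Sigma w\le\sigma(x)\sigma(w)$, so $\theta(x)\le\theta(w)$. $\square$

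### A.2 Proof of Theorem 1

Replacing $f_k$ by $s_kf_k$ and $b_{ik}$ by $s_kb_{ik}$, we may assume that every $s_k=1$. Then $v\ge0$, and each $i\in A_k$ has $b_{il}\le0$ for $l\ne k$ and $\sum_lb_{il}>\varepsilon$.

The payoff $v^\top f$ has variance $\theta_f^2$ and covariance $\mu^\top w$ with $w^\top r$. So for both $w=w_*$ and $w=w_*^+$, equation (2) gives

$$
\theta_f^2-\theta^2(w)=\operatorname{Var}(v^\top f-w^\top r)\ge w^\top Dw, \tag{7}
$$

where the inequality holds because $u$ is uncorrelated with $f$. Hence $0\le\theta_*^+\le\theta_*\le\theta_f$.

Now let $w=w_*^+$ and $\Delta=\theta_f^2-\theta^2(w)$. We may assume that $\Delta>0$. Define the factor alphas $a=\lambda_f-\Sigma_fB^\top w$. By (2) and (1),

$$
v^\top a=\theta_f^2-\mu^\top w=\Delta,\qquad Ba-Dw=\mu-\Sigma w\le0.
$$

Let $a_k$ be the largest entry of $a$. Since $v\ge0$, the first relation gives $v\ne0$ and $a_k\ge\Delta/\|v\|_1$. For each $i\in A_k$, the second relation and the signs of the loadings give

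$$
(Dw)_i\ \ge\ \sum_lb_{il}a_l\ \ge\ a_k\sum_lb_{il}\ \ge\ \frac{\varepsilon\Delta}{\|v\|_1}. \tag{8}
$$

Square, sum over $A_k$, and use $D^2\preceq\sigma_0^2D$ and (7):

$$
\frac{m\varepsilon^2\Delta^2}{\|v\|_1^2}\le\|Dw\|_2^2\le\sigma_0^2\,w^\top Dw\le\sigma_0^2\Delta .
$$

Dividing by $\Delta$ proves (4). $\square$

### A.3 Proof of Theorem 3

We may assume that $c_0\le1\le C_0$. Put

$$
L=\frac{1+2\zeta}{\sqrt{c_0}}\ge1,\qquad \delta=7C_0\tau,\qquad c_2=\frac{28C_0^2}{c_0},\qquad c_1=9c_2^2 .
$$

The hypothesis gives $7\tau<1$ and

$$
4C_0L^2\delta=c_2(1+2\zeta)^2\tau\le1. \tag{9}
$$

By Lemma 1 in Appendix A.5, with probability at least $1-4/N$, every entry of $\hat\mu-\mu$ and $\hat\Sigma-\Sigma$ is at most $\delta$ in absolute value. We work on this event, and the rest of the argument is deterministic.

By (iii) and the Cauchy–Schwarz inequality,

$$
|\mathbf 1^\top x|\le\frac{\sigma(x)}{\sqrt{c_0}}\ \text{ for all }x\in\mathbb R^N,\qquad\text{so}\qquad \|x\|_1\le L\sigma(x)\ \text{ for }x\in\Omega(\zeta). \tag{10}
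$$

Thus $x^\top\hat\Sigma x\ge(1-L^2\delta)\sigma^2(x)\ge\sigma^2(x)/2$ on $\Omega(\zeta)$, and $\hat U$ attains its maximum there. For any maximizer $\hat w$, define

$$
\alpha=\mu-\Sigma\hat w,\qquad \hat\alpha=\hat\mu-\hat\Sigma\hat w,\qquad
\kappa=L\|\alpha-\hat\alpha\|_\infty,\qquad \rho=\sigma(\hat w).
$$

Let $x\in\Omega(\zeta)$. The sample version of (1) gives $\hat\alpha^\top x\le0=\hat\alpha^\top\hat w$.

*Sharpe ratio.* These relations and (10) imply

$$
\mu^\top x=x^\top\Sigma\hat w+\alpha^\top x\le(\rho+\kappa)\sigma(x),\qquad
\mu^\top\hat w=\rho^2+\alpha^\top\hat w\ge(\rho-\kappa)\rho .
$$

Hence $\theta(x)\le\rho+\kappa$ and $\theta(\hat w)\ge\rho-\kappa$, including when $x$ or $\hat w$ is zero. With (i), we obtain

$$
\theta(x)-\theta(\hat w)\le2\kappa,\qquad \rho\le C_0+\kappa. \tag{11}
$$

To bound $\kappa$, use (10), (11) and (9) in turn:

$$
\kappa\le L\delta(1+\|\hat w\|_1)\le L^2\delta(1+\rho)\le L^2\delta(2C_0+\kappa)\le2C_0L^2\delta+\frac\kappa2 .
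$$

Therefore

$$
\kappa\le c_2(1+2\zeta)^2\tau\le1,\qquad \rho\le2C_0. \tag{12}
$$

The Sharpe ratio bound follows from (11) and (12).

*Utility.* Put $h=x-\hat w$. Since $\hat\alpha^\top h\le0$,

$$
U(x)-U(\hat w)=\alpha^\top h-\frac12\sigma^2(h)\le\frac\kappa L\|h\|_1-\frac12\sigma^2(h). \tag{13}
$$

By (10) and the triangle inequality, $\|h\|_1/L\le\sigma(x)+\rho\le\sigma(h)+2\rho$. So the right side of (13) is at most $\kappa^2/2+2\rho\kappa\le5C_0\kappa$. The utility bound follows from (12), since $5C_0c_2\le c_1$. $\square$

### A.4 Proof of Theorem 2

Continue Appendix A.3 on the same event, with $\zeta=0$ and $L=c_0^{-1/2}$. For any $A\in\mathcal O$, let $x$ equal $\Sigma_A^{-1}\mu_A$ on $A$ and zero elsewhere. Then $x\ge0$, $U(x)=U_*^A$ and $\theta(x)=\theta_*^A$. The bounds of order $\tau$ in (5) and (6) are therefore already proved.

The vector $h=x-\hat w$ has no positive entry outside $A$. By (iv) and (10),

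$$
\|h\|_1=2\sum_{i\in A}\max(h_i,0)-\mathbf 1^\top h
\le2\sqrt{|A|}\,\|h\|_2+|\mathbf 1^\top h|
\le3\sqrt{|A|}\,L\sigma(h). \tag{14}
$$

Substituting in (13) gives

$$
U_*^A-U(\hat w)\le3\sqrt{|A|}\,\kappa\sigma(h)-\frac12\sigma^2(h)\le\frac92|A|\kappa^2. \tag{15}
$$

Since $\kappa\le c_2\tau$, this proves (5).

For (6), put $g=\theta_*^A-\theta(\hat w)$. We may assume that $g>0$. Since $2U(\hat w)=2\rho\,\theta(\hat w)-\rho^2\le\theta^2(\hat w)$, inequality (15) gives

$$
2g\,\theta(\hat w)\le(\theta_*^A)^2-\theta^2(\hat w)\le9|A|\kappa^2 .
$$

By (11), $g\le2\kappa$ and $\theta_*^+\le\theta(\hat w)+2\kappa$. Hence

$$
g\,\theta_*^+\le\frac92|A|\kappa^2+4\kappa^2\le c_1|A|\tau^2. \qquad\square
$$

### A.5 Auxiliary Results

The following lemma is standard, and we prove it for completeness.

**Lemma 1.** *Assume (ii) with $C_0\ge1$, and suppose that $t=7\tau<1$. With probability at least $1-4/N$, every entry of $\hat\mu-\mu$ and $\hat\Sigma-\Sigma$ is at most $C_0t$ in absolute value.*

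*Proof.* We use two textbook bounds (Wainwright 2019, Chapter 2). A standard normal $Z$ satisfies $\mathbb P(|Z|>z)\le2e^{-z^2/2}$ for $z>0$. A chi-squared variable satisfies $\mathbb P(|\chi_n^2/n-1|>t)\le2e^{-nt^2/8}$ for $0<t<1$.

Put $E=\hat\Sigma-\Sigma$. For fixed $x\ne0$, the variable $(T-1)x^\top\hat\Sigma x/\sigma^2(x)$ is $\chi^2_{T-1}$. Also $(T-1)t^2/8\ge3\log N$. So $|x^\top Ex|\le t\sigma^2(x)$ fails with probability at most $2N^{-3}$.

Apply this to the $N^2$ vectors $\mathbf e_i+\mathbf e_j$ $(i\le j)$ and $\mathbf e_i-\mathbf e_j$ $(i<j)$, where $\mathbf e_i$ is the $i$th coordinate vector. If none of these bounds fails, polarization gives

$$
4|E_{ij}|\le t\sigma^2(\mathbf e_i+\mathbf e_j)+t\sigma^2(\mathbf e_i-\mathbf e_j)=2t(\Sigma_{ii}+\Sigma_{jj})\le4C_0t .
$$

Each of the $N$ bounds $|\hat\mu_i-\mu_i|\le C_0t$ fails with probability at most $2e^{-Tt^2/2}\le2N^{-3}$. The total failure probability is at most $2(N^2+N)N^{-3}\le4/N$. $\square$

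**Example (the factor $1/\theta_*^+$ in (6) cannot be omitted).** Take $N=T-1$, $\Sigma=\mathbf 1\mathbf 1^\top+I$ and $\mu=T^{-1/2}\mathbf e_1$. Assumptions (i)–(iv) hold with $c_0=1$ and $C_0=2$. The set $A=\{1\}$ belongs to $\mathcal O$, and $\theta_*^A=(2T)^{-1/2}$.

The matrix $\hat\Sigma$ is almost surely invertible, so $\hat w^+$ is unique. Let $p=\hat w_1^+/\mathbf 1^\top\hat w^+\in[0,1]$, with $p=0$ if $\hat w^+=0$. Since $\sigma(w)\ge\mathbf 1^\top w$, we have $0\le\theta(\hat w^+)\le p/\sqrt T$.

Let $\mathbb E_0$ denote expectation when the mean return is zero instead. The assets are then exchangeable, so $\mathbb E_0p^2\le\mathbb E_0p\le1/N$. The likelihood ratio $\Lambda$ of the actual sample distribution to this one satisfies $\mathbb E_0\Lambda^2=\exp(T\mu^\top\Sigma^{-1}\mu)\le e$. By the Cauchy–Schwarz inequality,

$$
\mathbb Ep=\mathbb E_0[\Lambda p]\le\sqrt{e/N}\to0 .
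$$

Thus $\sqrt T\,\big(\theta_*^A-\theta(\hat w^+)\big)\to1/\sqrt2$ in probability. With probability tending to one, the loss exceeds any fixed multiple of $|A|\tau^2=(\log N)/T$.
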